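# Sharp Limits on the Number of Components for Inference on the Proportions of Smooth Semi-Parametric Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du Roy de Chaumaray, Levine and Marbac studied mixtures of $K$ products of univariate densities whose logarithms have bounded curvature, and gave convergence rates for fixed $K$. We determine how far guarantees on the proportions can extend to large $K$, for a fixed number $J\ge3$ of variables on $[0,1]$. First, at every mixture of this class, the efficiency bound for the $\ell_1$ error is at least $K^{3-o(1)}/\sqrt n$, and an explicit mixture attains this order. Second, take any mixture with proportions $O(1/K)$ whose components satisfy the constraints with a fixed margin. Up to logarithms, at least $K^{(11J-3)/(2J-2)}$ observations are needed to distinguish it from mixtures with almost entirely different proportions. When the margin is small, a suitable mixture and test attain this exponent. With three variables, the threshold is $K\approx n^{2/15}$.

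**Keywords**: Efficient information; Finite mixture model; Lower bound; Semi-parametric mixture; Tensor decomposition

## 1 Introduction

A common way to cluster multivariate data without parametric assumptions is to suppose that the variables are independent within each cluster. An observation then has density
$$
g_\theta(x)=\sum_{k=1}^K\pi_k\psi_k(x),\qquad \psi_k(x)=\prod_{j=1}^J\psi_{k,j}(x_j),\qquad \theta=(\pi,\psi). \tag{1}
$$
Hall and Zhou (2003) studied identifiability for $K=2$. Allman et al. (2009) proved it whenever $\psi_{1,j},\dots,\psi_{K,j}$ are linearly independent for three values of $j$. Their theorem places no limit on $K$.

For fixed $K$, Bonhomme et al. (2016) estimate the model by multilinear decompositions, and Gassiat et al. (2018) estimate the proportions efficiently by binning. Levine et al. (2011) proposed to maximize a smoothed likelihood. Du Roy de Chaumaray, Levine and Marbac (2025), hereafter DLM, analyze that estimator over a class of densities with bounded log-curvature. They state consistency, invertibility of the efficient information (their Lemma 6), and rates $n^{-r}$ with $r<2/5$ for the proportions (their Theorem 3). They suggest that improvements would come from sharper lower bounds on the Kullback–Leibler divergence.

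The class used by DLM puts all components in one compact set, so the components must crowd together as $K$ grows. Worst-case bounds say nothing about this effect, since the class contains unidentifiable mixtures already for $K=2$. We therefore prove lower bounds that hold at *every* mixture, and construct mixtures that attain them. Put
$$
\beta=\frac{5J-1}{J-1}.
$$

- The efficiency bound for $\sqrt n\,\|\hat\pi-\pi\|_1$ is always at least $K^{3-o(1)}$, even if the components are known. This order is attained with unknown components (Theorem 1).
- Suppose that the proportions are $O(1/K)$ and that the constraints hold with a margin. Then a mixture with almost entirely different proportions lies within divergence $K^{-\beta+o(1)}$. No test excludes all such mixtures with fewer than $K^{\beta+1/2-o(1)}$ observations (Theorem 2).
- For a small margin, both exponents are attained (Theorem 3). At the same mixture, the estimator of DLM with a small bandwidth succeeds with $K^{5\beta/4+o(1)}$ observations (Corollary 1).

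Several earlier ideas enter the proofs. Temlyakov showed that functions of mixed smoothness $r$ are approximated by sums of $K$ products at the rate $K^{-rJ/(J-1)}$; see Bazarkhanov and Temlyakov (2015). Those products are signed and unconstrained. We need positive weights and factors that stay in the class, and we gain a factor $K^{-1/2}$ by Maurey's sampling argument (Pisier, 1981). Our second example is a random overcomplete tensor. Ge and Ma (2015) and Kivva and Potechin (2020) recover such tensors, of order three and side $M$, up to rank about $M^{3/2}$. A recent preprint (arXiv:2612.07768) approaches the information-theoretic limit $M^{J-1}$. We prove the noise-tolerant statement that we need directly.

Other work on large $K$ concerns different questions. Anderson et al. (2014) show that generic low-dimensional Gaussian mixtures are exponentially ill-conditioned. Gordon et al. (2024) give worst-case bounds for discrete product mixtures. Vandermeulen and Ledent (2021) and Chhor et al. (2024) estimate the mixture density, not its parameters. We know of no earlier sharp dependence on $K$ for the proportions in the smooth model (1).

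Section 2 describes the model. Section 3 treats the efficient information, Section 4 the lower bound on the sample size, and Section 5 the matching example. Section 6 concludes. Proofs are in the appendices, and none of them uses a result of DLM.

## 2 Mixture model with smooth component densities

Fix $J\ge3$, $C_1>1$ and $C_2,C_3>0$. Following DLM, let $\Psi$ be the set of densities on $[0,1]$ such that
$$
0<\psi\le C_1,\qquad \|\ln\psi\|_{L_2}\le C_2,\qquad \|(\ln\psi)''\|_\infty\le C_3 .
$$
Let $\Theta_K$ be the set of parameters with $\pi_1\le\dots\le\pi_K$ and all $\psi_{k,j}\in\Psi$. We call a parameter *regular* if it satisfies Assumption 1 of DLM: its proportions are positive and distinct, and its component densities are linearly independent for at least three variables.

Let $\Psi_\eta$ be the class obtained by multiplying $C_1,C_2,C_3$ by $1-\eta$. We fix a margin $0<\eta\le(1-1/C_1)/2$ and a number $A>1$, and set
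$$
\Theta_K(\eta,A)=\{\theta\in\Theta_K \text{ regular}:\ \psi_{k,j}\in\Psi_\eta \text{ and } \pi_k\le A/K \text{ for all } k,j\}.
$$

We write $L=\ln K$ and $g^\star=g_{\theta^\star}$, and we denote the Euclidean norm by $|\cdot|$. Positive constants $c,C$ may depend on all the fixed quantities, but not on $K$, $n$ or the mixture. The exponent $b$ depends only on $J$. Limits are taken as $K\to\infty$.

Put $\|v\|_W=\|v\|_\infty+\|v'\|_\infty+\|v''\|_\infty$. We use three elementary facts.

- **(F1)** Every $\psi\in\Psi$ satisfies $\psi\ge c$ and $\|\psi\|_W\le C$, because $\ln\psi$ is within $C_3$ of an affine function and is bounded in $L_2$. Hence the Kullback–Leibler divergence and the squared Hellinger and $L_2$ distances are equivalent on our mixtures.
- **(F2)** If $\eta'<\eta''$, there is $\rho>0$ such that $(\psi+v)/\int(\psi+v)\in\Psi_{\eta'}$ whenever $\psi\in\Psi_{\eta''}$ and $\|v\|_W\le\rho$. This follows from (F1).
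- **(F3)** If $\eta'<\eta''$, every parameter with components in $\Psi_{\eta''}$ is a limit of regular parameters with components in $\Psi_{\eta'}$. Indeed, one can perturb the proportions and add $t\cos(2k\pi x)$ to $\psi_{k,j}$. The Gram determinants are nonzero polynomials in $t$.

We also need a multiscale expansion. Put $m_s=2^{s+2}$ for $s\ge0$, and $m(\mathbf s)=\prod_jm_{s_j}$ for $\mathbf s=(s_1,\dots,s_J)$.

**Lemma 1.** *There are functions $B_{s,1},\dots,B_{s,m_s}$ with $\sum_a|B_{s,a}|\le Cm_s^{-2}$ and $\|\sum_ac_aB_{s,a}\|_W\le C\max_a|c_a|$ that have the following property. Every $\psi\in\Psi$ can be written as $\sum_{s\ge0}\psi^{[s]}$, where $\psi^{[s]}$ is a combination of the $B_{s,a}$ with coefficients bounded by $C$.*

*Moreover, for $N\ge4^J$ put*
$$
P_N\psi_k=\sum_{m(\mathbf s)\le N}\bigotimes_j\psi_{k,j}^{[s_j]},\qquad Q_N\psi_k=\psi_k-P_N\psi_k .
$$
*Then $P_N\psi_k$ lies in a fixed space of dimension at most $CN\ln^{J-1}N$, and*
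$$
\int Q_N\psi_k=0,\qquad \|Q_N\psi_k\|_\infty\le CN^{-2}\ln^{J-1}N .
$$

## 3 Controlling the efficient information

The tangent directions of the model at $\theta$ are
$$
\dot g=\sum_l\dot\pi_l\psi_l+\sum_{l,j}u_{l,j}(x_j)\prod_{i\ne j}\psi_{l,i}(x_i),\qquad \sum_l\dot\pi_l=0,\quad \int u_{l,j}=0 .
$$
An influence function for $\pi_k$ is a function $\phi\in L_2$ such that $\int\phi\,\dot g=\dot\pi_k$ for all these directions. Let $v_k(\theta)$ be the least variance of such a function. This is the semi-parametric efficiency bound (van der Vaart, 1998, Chapter 25). For $k<K$, it is a diagonal entry of the inverse efficient information matrix. Up to a universal factor, $\sum_k\sqrt{v_k/n}$ is thus the asymptotic $\ell_1$ error of an efficient estimator.

**Theorem 1.** *Let $K$ be large.*

1. *Every regular $\theta\in\Theta_K$ satisfies $\sum_k\sqrt{v_k(\theta)}\ge cK^3L^{-3(J-1)}$. This remains true if the component densities are known.*
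2. *Some $\theta\in\Theta_K(\eta,A)$ satisfies $\sum_k\sqrt{v_k(\theta)}\le K^3e^{C\sqrt L}$.*

So, at the best mixtures, the unknown densities cost only a factor $K^{o(1)}$ in first-order asymptotics. Additional variables do not change the exponent.

## 4 A lower bound on the sample size for every mixture

Theorem 1 suggests that $K^{6+o(1)}$ observations could be enough. To study finite samples, fix $\varepsilon\in(0,2)$ and let
$$
\mathcal A(\theta^\star)=\{\theta\in\Theta_K\text{ regular}:\ \|\pi-\pi^\star\|_1\ge\varepsilon\}.
$$
Define
$$
R_n(\theta^\star)=\inf_\varphi\Big\{\mathbb E_{\theta^\star}\varphi+\sup_{\theta\in\mathcal A(\theta^\star)}\mathbb E_\theta(1-\varphi)\Big\},
$$
where $\varphi$ ranges over the tests based on $n$ observations.

Suppose that $R_n(\theta^\star)\to1$. Then an estimator that falls within $\varepsilon/2$ of $\pi^\star$ with high probability under $\theta^\star$ also does so under a regular parameter for which this answer is wrong. Likewise, a confidence set with coverage $1-\alpha$ at all regular parameters lies inside the open $\varepsilon$-ball around $\pi^\star$ with $\theta^\star$-probability at most $\alpha+o(1)$. If instead $R_n(\theta^\star)\to0$, there is a confidence set that is valid at all regular parameters and equals this ball with high probability under $\theta^\star$.

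The lower bound rests on the next lemma. It says that most components can be deleted, and their low frequencies then restored *exactly* by splitting the remaining ones. A random vector $Y$ is called $\sigma$-subgaussian if $\mathbb Ee^{\langle t,Y\rangle}\le e^{\sigma^2|t|^2/2}$ for all $t$.

**Lemma 2.** *Fix $0<p<2^{-J-1}$ and put $N=(K/L^{2J})^{J/(J-1)}$. Let $\theta^\star\in\Theta_K(\eta,A)$, and let $\xi$ be a $C$-subgaussian vector with values in $\{-1,1/p-1\}^K$. With probability tending to one, uniformly in $\theta^\star$, the function*
$$
g^\star+\sum_k\xi_k\pi_k^\star\,Q_N\psi_k^\star
$$
*is a mixture of at most $2^{J+1}pK$ products of densities in $\Psi_{\eta/2}$.*

**Theorem 2.** *Fix $\varepsilon\in(0,2)$. The following hold uniformly over $\theta^\star\in\Theta_K(\eta,A)$.*

1. *For large $K$, some $\theta\in\mathcal A(\theta^\star)$ satisfies $\operatorname{KL}(g^\star,g_\theta)\le K^{-\beta}L^b$.*
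2. *If $n\le K^{\beta+1/2}L^{-b}$, then $R_n(\theta^\star)\to1$.*

Here $\varepsilon$ may be arbitrarily close to the largest possible distance, 2. Note that $\beta+1/2=(11J-3)/(2J-2)$ exceeds 6 when $J\le8$. For these $J$, at the mixture of Theorem 1, there is a polynomial range of sample sizes in which the efficiency bound is small but the proportions cannot be located.

## 5 A mixture that attains the lower bound

We now take components that oscillate around the uniform density with independent random signs on $M$ cells, where
$$
M=\lceil (KL^{J+1})^{1/(J-1)}\rceil .
$$
Their curvature is close to the largest value allowed in $\Psi$. The next lemma shows that this makes the decomposition rigid, even though $K$ is much larger than $M$.

**Lemma 3.** *For large $K$, there are a mixture $g^\circ$ and a finite vector $\Phi$ of bounded functions on $[0,1]^J$ with the following properties.*

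1. *$g^\circ$ has $K$ equal proportions and component densities in $\Psi_{3\eta/2}$.*
2. *The matrix $\int\Phi\Phi^\top dx$ has norm at most $CLM^{4J}$ and trace at most $CKM^{4J}$.*
3. *Every $\theta\in\Theta_K$ with $|\int\Phi\,(g_\theta-g^\circ)|\le 1/(L\sqrt K)$ satisfies $\sum_k|\pi_k-1/K|\le60J\eta$.*

**Theorem 3.** *Fix $\varepsilon\in(0,2)$ and suppose that $\eta\le\varepsilon/(200J)$. For large $K$, there is $\theta^\star\in\Theta_K(\eta,A)$ with the following properties.*

1. *Every $\theta\in\Theta_K$ with $\|\pi-\pi^\star\|_1\ge\varepsilon$ satisfies $\operatorname{KL}(g^\star,g_\theta)\ge K^{-\beta}L^{-b}$.*
2. *If $n\ge K^{\beta+1/2}L^b$, then $R_n(\theta^\star)\to0$.*

The test in Theorem 3 is built for $\theta^\star$. The first part also gives a guarantee for a procedure that does not know $\theta^\star$. Let $\mathcal K$ be a kernel density with a finite first moment, and put $\mathcal K_h=\mathcal K(\cdot/h)/h$. The estimator of DLM maximizes over $\Theta_K$ the log-likelihood in which each $\psi_{k,j}(x)$ is replaced by
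$$
\mathcal N\psi_{k,j}(x)=\exp\int_0^1\mathcal K_h(x-u)\ln\psi_{k,j}(u)\,du .
$$

**Corollary 1.** *At the mixture of Theorem 3, if $h\le n^{-4/5}$ and $n\ge K^{5\beta/4}L^b$, this estimator satisfies $\mathbb P(\|\hat\pi-\pi^\star\|_1\ge\varepsilon)\to0$.*

## 6 Conclusion

In the class used by DLM, smoothness limits the number of proportions that the data can determine, however favorably the components are placed. For three variables, and up to factors $K^{o(1)}$, the best efficiency bound is $K^3/\sqrt n$. For proportions of order $1/K$ and a small fixed margin, the best Kullback–Leibler separation is $K^{-7}$ and the least sufficient sample size is $K^{15/2}$.

Two questions remain open. We have shown that the smoothed likelihood estimator succeeds at our example with about $K^{35/4}$ observations when $J=3$, but we do not know its exact threshold. Also, Theorem 2 holds for every margin, whereas Theorem 3 needs a margin that is small compared with $\varepsilon$.

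## References

- Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anderson, J., Belkin, M., Goyal, N., Rademacher, L. and Voss, J. (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*.
- Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*; arXiv:1708.01079.
- Bazarkhanov, D. and Temlyakov, V. (2015). Nonlinear tensor product approximation of functions. *J. Complexity* 31; arXiv:1409.1403.
- Bonhomme, S., Jochmans, K. and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Ann. Statist.* 44.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Chhor, J., Klopp, O. and Tsybakov, A. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
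- de Boor, C. (2001). *A Practical Guide to Splines*. Springer.
- Du Roy de Chaumaray, M., Levine, M. and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.
- Gassiat, E., Rousseau, J. and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electron. J. Stat.* 12.
- Ge, R. and Ma, T. (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. arXiv:1504.05287.
- Gordon, S., Jahn, E., Mazaheri, B., Rabani, Y. and Schulman, L. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*.
- Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
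- Kivva, B. and Potechin, A. (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
- Levine, M., Hunter, D. R. and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. *Biometrika* 98.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
- *Tensor decomposition beyond the spectral threshold* (2026). arXiv:2612.07768.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge.
- Vandermeulen, R. A. and Ledent, A. (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

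## Appendix A. Multiscale expansion and efficient information

**Proof of Lemma 1.** Take $4^{-s}$ times the $2^s+3$ cubic B-splines with knots at the multiples of $2^{-s}$, and complete the list with zero functions. The two bounds on the $B_{s,a}$ follow from the partition of unity and the differentiation formula for B-splines.

We use two further standard facts (de Boor, 2001). The B-spline coefficients of a spline are bounded by a constant times its supremum norm. Also, a function with bounded second derivative is within $C4^{-s}$ of a spline $p_s$ with these knots.

Adding a constant, we may assume that $\int p_s=1$. Set $p_{-1}=0$ and $\psi^{[s]}=p_s-p_{s-1}$. Its coefficients are bounded by $C$, and $\int\psi^{[s]}=0$ for $s\ge1$. The term indexed by $\mathbf s$ is bounded by $Cm(\mathbf s)^{-2}$ and lies in a space of dimension at most $m(\mathbf s)$. At most $t^{J-1}$ indices have $m(\mathbf s)=2^t$. Summing over $t$ gives the remaining claims. ∎

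**Proof of Theorem 1.**

*Lower bound.* Take $N=cK/L^{J-1}$, so that the $P_N\psi_k$ span at most $K/4$ dimensions. The Gram matrix of the $Q_N\psi_k$ in $L_2(1/g_\theta)$ has trace at most $K\omega^2$, where $\omega=CK^{-2}L^{3(J-1)}$. So at most $K/4$ of its eigenvalues exceed $4\omega^2$.

Hence there is a subspace $E\subset\mathbb R^K$, of dimension at least $K/2$, on which
$$
\sum_l\dot\pi_lP_N\psi_l=0,\qquad \Big\|\sum_l\dot\pi_l\psi_l\Big\|_{L_2(1/g_\theta)}\le2\omega|\dot\pi| .
$$
Integrating the first relation gives $\sum_l\dot\pi_l=0$. These are therefore tangent directions in which the components stay fixed.

Let $\Pi$ be the orthogonal projection onto $E$, and take for $\dot\pi$ its $k$th column. Then $\dot\pi_k=|\dot\pi|^2=\Pi_{kk}$. The Cauchy–Schwarz inequality gives $\Pi_{kk}\le2\omega\sqrt{v_k\Pi_{kk}}$. Since $0\le\Pi_{kk}\le1$,
$$
\sum_k\sqrt{v_k}\ge\frac{\operatorname{tr}\Pi}{2\omega}\ge\frac K{4\omega}.
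$$

*The example.* Let $d=\lceil\sqrt{\log_2K}\rceil$ and $G=(\mathbb F_2^d)^d$, so that $K\le|G|\le4^dK$. Choose distinct characters $\chi_1,\dots,\chi_K:G\to\{\pm1\}$. For $a\in G$, let $\nu(a)$ be the number of its $d$ blocks that are nonzero.

There are $2^d$ possible sets of nonzero blocks, and a set of size $i$ is shared by at most $2^{di}$ elements. We can therefore assign to the elements $a\ne0$ disjoint intervals in $[0,1]$ of lengths $\ell_a=2^{-d(1+\nu(a))}$.

Fix a nonzero smooth function with mean zero and compact support in $(0,1)$. Let $f_a$ be its copy rescaled to the interval of $a$ and multiplied by $c\ell_a^2$. For every $j$, set
$$
\psi_{k,j}=1+\sum_{a\ne0}\chi_k(a)f_a .
$$
For small $c$, these densities lie in $\Psi_\eta$. They are linearly independent because the characters are. Choose any distinct positive proportions bounded by $A/K$.

Put $t_0=1$ and $t_a=f_a/\|f_a\|_2^2$. Then
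$$
\int t_a\psi_{k,j}=\chi_k(a),\qquad \|t_a\|_2\le C\,2^{5d(1+\nu(a))/2}.
$$

*Influence functions.* Write $z\in G$ as the sum $z_1+\dots+z_d$ of its blocks. Put $p_i=\sum_{i'<i}z_{i'}$ and $q_i=\sum_{i'>i}z_{i'}$. Consider the signed measure on $G^3$
$$
\mu_z=\delta_{(z,0,0)}-\frac12\sum_{i=1}^d\Big[\delta_{(p_i+z_i,\,q_i,\,0)}+\delta_{(p_i+z_i,\,q_i+z_i,\,z_i)}-\delta_{(p_i,\,q_i+z_i,\,0)}-\delta_{(p_i,\,q_i,\,z_i)}\Big].
$$
Each atom $(a_1,a_2,a_3)$ satisfies $a_1+a_2+a_3=z$, because $2z_i=0$. It also satisfies $\nu(a_1)+\nu(a_2)+\nu(a_3)\le d+2$. All three marginals of $\mu_z$ equal $\delta_0$: the first one telescopes, and each bracket cancels in the other two.

Define $\phi_z(x)=\int t_{a_1}(x_1)t_{a_2}(x_2)t_{a_3}(x_3)\,d\mu_z(a)$. For every $x_1$,
$$
\int\phi_z\prod_{i\ne1}\psi_{l,i}(x_i)\,dx_i=\chi_l(z)\int t_{a_1}(x_1)\chi_l(a_1)\,d\mu_z(a)=\chi_l(z).
$$
The same identity holds when any other variable is left out. Hence $\int\phi_z\dot g=\sum_l\dot\pi_l\chi_l(z)$ for every tangent direction. It follows that $|G|^{-1}\sum_z\chi_k(z)\phi_z$ is an influence function for $\pi_k$. By Parseval's identity,
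$$
\sum_kv_k\le C\max_z\|\phi_z\|_2^2\le Cd^2\,2^{5d(d+5)}\le K^5e^{C\sqrt L}.
$$
The Cauchy–Schwarz inequality concludes the proof. ∎

## Appendix B. The lower bound on the sample size

**Proof of Lemma 2.** We drop the stars on $\pi$ and $\psi$. The function in the lemma equals
$$
\sum_kw_k\psi_k-F,\qquad w_k=\pi_k(1+\xi_k)\ge0,\qquad F=\sum_k\xi_k\pi_kP_N\psi_k .
$$
We have $\sum_k\pi_k^2\le A/K$. By subgaussianity, with probability tending to one, $\sum_kw_k\ge1/2$ and at most $2pK$ of the $w_k$ are nonzero.

*Step 1: $F$ is a short sum of small products.* Fix $\mathbf s$ with $m(\mathbf s)\le N$, and suppose for notational convenience that $s_1$ is its largest entry. Then
$$
n_{\mathbf s}:=\prod_{j\ge2}m_{s_j}\le m(\mathbf s)^{(J-1)/J}.
$$
Let $H$ be a Hadamard matrix of order $m_s$, and put $V_{s,r}=\sum_aH_{ra}B_{s,a}$. Then $\|V_{s,r}\|_W\le C$. By the orthogonality of $H$, each $\psi^{[s]}$ is a combination of the $V_{s,r}$ whose squared coefficients sum to at most $C$.

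The part of $F$ indexed by $\mathbf s$ is therefore a sum of $n_{\mathbf s}$ products,
$$
\sum_{\mathbf r}u_{\mathbf r}\otimes\bigotimes_{j\ge2}V_{s_j,r_j},\qquad u_{\mathbf r}=\sum_k\xi_k\pi_k\gamma_{k,\mathbf r}\,\psi_{k,1}^{[s_1]},
$$
where the $\gamma_{k,\mathbf r}$ are deterministic and $\sum_{\mathbf r}\gamma_{k,\mathbf r}^2\le C$.

The function $u_{\mathbf r}$ has at most $K^2$ coefficients on the $B_{s_1,a}$, and each is subgaussian. Lemma 1 and the maximal inequality give
$$
\mathbb E\|u_{\mathbf r}\|_W\le C\Big(L\sum_k\pi_k^2\gamma_{k,\mathbf r}^2\Big)^{1/2},\qquad\text{so}\qquad \sum_{\mathbf r}\mathbb E\|u_{\mathbf r}\|_W\le C\sqrt{Ln_{\mathbf s}/K}.
$$

Now sum over $\mathbf s$, using $N^{(J-1)/J}=K/L^{2J}$. Let $\rho$ be given by (F2) for the margins $\eta/2$ and $\eta$. After rescaling the factors, we obtain
$$
-F=\sum_{i\le R}\lambda_i\bigotimes_jv_{i,j},\qquad \lambda_i\ge0,\qquad \|v_{i,j}\|_W\le\rho,
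$$
with $R\le CK/L^{J+1}$ and $\mathbb E\sum_i\lambda_i\le CL^{-1/2}$. With probability tending to one, $R\le pK$ and $\sum_i\lambda_i\le1/2$.

*Step 2: the remaining components absorb these products.* Cut the interval $[0,\sum_kw_k]$ into consecutive pieces of lengths $w_k$. Cut it again into pieces of lengths $\lambda_i$, followed by a remainder to which we attach the zero product. The common refinement expresses $\sum_kw_k\psi_k-F$ as a positive combination of at most $3pK+1$ functions of the form $\psi_k+\bigotimes_jv_{i,j}$.

For each of them,
$$
\psi_k+\bigotimes_jv_{i,j}=2^{1-J}\sum_{\substack{e\in\{\pm1\}^J\\ e_1\cdots e_J=1}}\ \bigotimes_j(\psi_{k,j}+e_jv_{i,j}),
$$
since all the mixed terms cancel. By (F2), each factor on the right is a positive multiple of a density in $\Psi_{\eta/2}$. There are at most $2^{J+1}pK$ products in all. Their weights sum to one because $\int Q_N\psi_k=0$. ∎

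**Proof of Theorem 2.** Choose $p<2^{-J-1}$ such that $2(1-2^{J+1}Ap)>\varepsilon$, and take $N$ as in Lemma 2. We work in $L_2(1/g^\star)$. By Lemma 1, the functions $r_k=\pi_k^\star Q_N\psi_k^\star$ have norm at most
$$
\sigma=CK^{-1}N^{-2}L^{J-1},\qquad\text{and}\qquad K\sigma^2\le K^{-\beta}L^{b}.
$$

We use Theorem 1.3 of Bansal et al. (2018, arXiv version). Given vectors $a_k$ of norm at most one and $x^0\in[-1,1]^K$, it provides a random $x\in\{\pm1\}^K$ such that $\sum_k(x_k-x_k^0)a_k$ is $\sqrt{40}$-subgaussian.

Apply it with $x_k^0=2p-1$ and $a_k=(\mathbf e_k,r_k/\sigma)/\sqrt2$, where $\mathbf e_k$ is the $k$th basis vector of $\mathbb R^K$. Put $\xi=(x-x^0)/(2p)$ and $\Delta=\sum_k\xi_kr_k$. Then $\xi$ satisfies the hypotheses of Lemma 2. Moreover, $\Delta$ is $C\sigma$-subgaussian in a space of dimension at most $K$.

Let $\mathcal E$ be the event of Lemma 2. On $\mathcal E$, we have $g^\star+\Delta=g_\theta$ for some $\theta\in\Theta_K$ with at most $2^{J+1}pK$ nonzero proportions. Thus
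$$
\|\pi-\pi^\star\|_1=2-2\sum_k\min(\pi_k,\pi_k^\star)\ge2(1-2^{J+1}Ap)>\varepsilon .
$$
By (F3), $\theta$ is a limit of elements of $\mathcal A(\theta^\star)$. By continuity, we may use it as an alternative.

Since $\mathbb E\|\Delta\|^2\le CK\sigma^2$, some outcome in $\mathcal E$ has $\|\Delta\|^2\le CK\sigma^2$. With (F1), this proves the first claim.

For the second claim, we use the second moment method (Ingster and Suslina, 2003). Average the law of $n$ observations from $g^\star+\Delta$ over $\Delta$, conditionally on $\mathcal E$. Let $\chi^2$ be the divergence of this average from the law under $g^\star$. If $\Delta'$ is an independent copy of $\Delta$, with event $\mathcal E'$, then
$$
1+\chi^2=\mathbb E\big[(1+\langle\Delta,\Delta'\rangle)^n\mid\mathcal E\cap\mathcal E'\big]\le\mathbb P(\mathcal E)^{-2}\,\mathbb Ee^{n\langle\Delta,\Delta'\rangle}\le\mathbb P(\mathcal E)^{-2}\,\mathbb Ee^{Cn^2\sigma^2\|\Delta\|^2}.
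$$
Write $e^{t^2\|\Delta\|^2/2}=\mathbb E_Ze^{t\langle Z,\Delta\rangle}$, with $Z$ standard Gaussian in the span of the $r_k$, and use subgaussianity again. The last expectation is then at most $(1-Cn^2\sigma^4)^{-K/2}$.

Hence $\chi^2\to0$ when $n\sigma^2\sqrt K\to0$. After increasing $b$, this holds for $n\le K^{\beta+1/2}L^{-b}$. The total variation distance then tends to zero, and $R_n(\theta^\star)\to1$. ∎

## Appendix C. The matching example

We use two standard inequalities.

- **(T1)** If $f$ is a convex $\lambda$-Lipschitz function of independent random signs, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(8\lambda^2)}$ (Boucheron et al., 2013, Theorem 6.10).
- **(T2)** Consider independent positive semidefinite $D\times D$ matrices of norm at most one, whose means sum to a matrix of norm at most one. For $t\ge e$, their sum has norm at least $t$ with probability at most $D(e/t)^t$ (Tropp, 2012, Theorem 1.1).

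For $u,v\in\mathbb R^M$, we write $\langle u,v\rangle=u\cdot v/M$.

**Proof of Lemma 3.**

*Step 1: components and test functions.* Let $\tau$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on the eight equal subintervals of $[0,1]$. It is orthogonal to quadratic polynomials. So the solution of $F''=\tau$ with $F(0)=F'(0)=0$ satisfies $F(1)=F'(1)=\int F=0$.

For $\sigma\in\{\pm1\}^M$, define
$$
\psi_\sigma(x)=1+(1-2\eta)C_3M^{-2}\sigma_aF(Mx-a+1),\qquad \frac{a-1}M\le x\le\frac aM .
$$
For large $K$, this is a density in $\Psi_{3\eta/2}$. Draw independent uniform sign vectors $\sigma_{l,j}$ for $l\le K$ and $j\le J$, and put
$$
g^\circ=\frac1K\sum_l\bigotimes_j\psi_{\sigma_{l,j}} .
$$

Choose a smooth $T$ with compact support in $(0,1)$ such that $\int T=0$, $\int|T|=1$ and $\int T\tau\ge1-\eta$. Let $t_a(x)=C_3^{-1}M^3T''(Mx-a+1)$. For $\psi\in\Psi$, integration by parts gives
$$
y_a(\psi):=\int t_a\psi=C_3^{-1}\int_0^1\psi''\Big(\frac{a-1+u}M\Big)T(u)\,du .
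$$
In particular, $y(\psi_\sigma)=\kappa\sigma$ for a constant $\kappa\in[1-3\eta,1]$.

In general, $\psi''=\psi(\ln\psi)''+\psi\,((\ln\psi)')^2$, and the last term is Lipschitz. Since $\int T=0$, we get
$$
|y_a(\psi)|\le e_a:=\psi(a/M)+C/M. \tag{2}
$$
Thus $y(\psi)$ lies in a fixed cube $\mathcal Y=[-C_0,C_0]^M$.

Put $t_\sigma=M^{-1}\sum_a\sigma_at_a$. The vector $\Phi$ consists of the functions
$$
\bigotimes_jt_{\sigma_{l,j}}\quad(l\le K),\qquad M^{-1}t_a\otimes\bigotimes_{j\ge2}t_{\sigma_{l,j}}\quad(l\le K,\ a\le M).
$$
For $y=(y_1,\dots,y_J)\in\mathcal Y^J$, write $c_{l,j}(y)=\langle\sigma_{l,j},y_j\rangle$ and $w_l(y)=\prod_{j\ge2}c_{l,j}(y)$. For $\theta\in\Theta_K$, let $y^k=(y(\psi_{k,j}))_j$. The means of the two families under $g_\theta$ are the numbers $S_l$ and the entries of the vectors $U_l$, where
$$
U_l=\frac1M\sum_k\pi_kw_l(y^k)\,y^k_1\in\mathbb R^M,\qquad S_l=\sigma_{l,1}\cdot U_l=\sum_k\pi_k\prod_jc_{l,j}(y^k).
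$$

*Step 2: properties of the signs.* Each of the following holds with probability tending to one.

**(a)** *The matrix $\Gamma=(\prod_{j\ge2}\langle\sigma_{l,j},\sigma_{l',j}\rangle)_{l,l'}$ has norm at most $CL$.*

Indeed, $\Gamma$ is the Gram matrix of $K$ independent isotropic unit vectors in dimension $M^{J-1}\ge K$, so (T2) applies.

The $t_a$ are orthogonal, with squared norms $CM^5$. The Gram matrix of the second family in $\Phi$ is therefore $CM^{4J-1}\,\Gamma\otimes I_M$. That of the first family is $CM^{4J}$ times the entrywise product of $\Gamma$ with a correlation matrix. Such a product has norm at most $\|\Gamma\|$. This proves the second claim of the lemma.

**(b)** *Under $g^\circ$, we have $\sum_l|S_l^\circ-\kappa^J/K|\le1/L$ and $\sum_l|U_l^\circ|^2\le1/(KL^2)$.*

Second moments of sums of orthogonal terms show that the two expectations are at most $(K/M^J)^{1/2}\le M^{-1/2}$ and $2/(MK)$. Markov's inequality gives the claim.

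**(c)** *For all $j$, $i$ and $y\in\mathcal Y^J$, the $i$th largest of the numbers $|c_{l,j}(y)|$ is at most $C(1/i+L/M)^{1/2}$.*

Let $z$ be a signed sum of $i$ of the vectors $\sigma_{l,j}$. Then $|z|/\sqrt M$ has mean at most $\sqrt i$, and it is a convex $\sqrt{i/M}$-Lipschitz function of their entries. By (T1) and a union bound over at most $(2K)^i$ choices for each $i$, all these sums satisfy $|z|/\sqrt M\le\sqrt i+Ci\sqrt{L/M}$. Pairing $z$ with $y_j$ gives the claim.

**(d)** *For all $j$, $l\ne l'$ and $a_0$, we have $|M^{-1}\sum_{a\le a_0}\sigma_{l,j,a}\sigma_{l',j,a}|\le C\sqrt{L/M}$.*

This follows from Hoeffding's inequality and a union bound.

*Step 3: a uniform bound for the small terms.* Let $I(y)=\{l:|w_l(y)|>L^{-2}\}$, and let $\bar w_l$ be $w_l$ clipped to the interval $[-L^{-2},L^{-2}]$. Condition on the $\sigma_{l,j}$ with $j\ge2$, and suppose that they satisfy (c). Then, for all $y\in\mathcal Y^J$, we have $|I(y)|\le CL^4$ and
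$$
\sum_l\bar w_l(y)^2\le C\sum_{i\le K}\min\{L^{-4},(1/i+L/M)^{J-1}\}\le CL^{-2}. \tag{3}
$$
The last inequality uses $J\ge3$ and the definition of $M$.

For $\mathcal B\subset\{1,\dots,K\}$, put
$$
Z_{\mathcal B}=\sup_{y\in\mathcal Y^J}\sum_{l\in\mathcal B}\bar w_l(y)\langle\sigma_{l,1},y_1\rangle .
$$
By (3), each sum is subgaussian with variance parameter $C/(ML^2)$. A grid of mesh $K^{-2}$ has at most $e^{CML}$ points and approximates the supremum within $C/K$. Hence $\mathbb EZ_{\mathcal B}\le CL^{-1/2}$.

Define $\bar U_l(\theta)$ as $U_l$ with $\bar w_l$ in place of $w_l$. It does not depend on the signs $\sigma_{\cdot,1}$. The variable
$$
Z'_{\mathcal B}=\sup\Big\{\sum_{l\in\mathcal B}\sigma_{l,1}\cdot\bar U_l(\theta):\ \theta\in\Theta_K,\ \sum_{l\in\mathcal B}|\bar U_l(\theta)|^2\le\frac9{KL^2}\Big\}
$$
is at most $Z_{\mathcal B}$. It is convex and $3/(L\sqrt K)$-Lipschitz in these signs. By (T1), it exceeds its mean by $L^{-1/2}$ with probability at most $e^{-KL/72}$. A union bound over the $2^K$ sets shows that, with probability tending to one,
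$$
Z'_{\mathcal B}\le CL^{-1/2}\quad\text{for every }\mathcal B. \tag{4}
$$
From now on we fix signs that satisfy (a)–(d) and (4).

*Step 4: the large terms account for every $S_l$.* Let $\theta\in\Theta_K$ satisfy $|\int\Phi(g_\theta-g^\circ)|\le1/(L\sqrt K)$. By (b),
$$
\sum_l|S_l-\kappa^J/K|\le\frac2L,\qquad \sum_l|U_l|^2\le\frac4{KL^2}.
$$
Let $q_l=\sum_k\pi_k\mathbf 1\{l\in I(y^k)\}$, so that $\sum_lq_l\le CL^4$. Call $l$ *light* if $q_l\le L^5/K$. All but $CK/L$ indices are light.

We have $|U_l-\bar U_l|\le Cq_l/\sqrt M$. So the sum of $|U_l-\bar U_l|^2$ over the light indices is at most $CL^{10}/(KM)\le1/(KL^2)$. Consequently, $\theta$ satisfies the constraint in $Z'_{\mathcal B}$ for every set $\mathcal B$ of light indices.

Put
$$
p_{k,l}=\mathbf 1\{l\in I(y^k)\}\prod_j|c_{l,j}(y^k)|,\qquad \bar p_l=\sum_k\pi_kp_{k,l}.
$$
Then $S_l\le\sigma_{l,1}\cdot\bar U_l+\bar p_l$. Apply (4) to the set of light indices for which $\bar p_l<\kappa^J/K$. This gives
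$$
\sum_l(\kappa^J/K-\bar p_l)_+=o(1). \tag{5}
$$
Here and below, $o(1)$ is uniform in $\theta$.

*Step 5: each component of $\theta$ serves essentially one index.* Fix $k$ and $j$, and let $(e_a)$ be the bound (2) for $\psi_{k,j}$. This sequence is bounded, has bounded variation, and has average $1+o(1)$.

Consider the inner product $M^{-1}\sum_ae_au_av_a$. By (d) and summation by parts, the Gram matrix of the vectors $\sigma_{l,j}$, $l\in I(y^k)$, has norm at most $1+o(1)+CL^4\sqrt{L/M}=1+o(1)$. By (2), the vector $(y_a(\psi_{k,j})/e_a)_a$ has squared norm at most $1+o(1)$. Therefore
$$
\sum_{l\in I(y^k)}c_{l,j}(y^k)^2\le1+o(1).
$$
Hölder's inequality now gives $\sum_lp_{k,l}^{2/J}\le1+o(1)$.

Let $l(k)$ maximize $p_{k,l}$, and write $p_k=p_{k,l(k)}$ and $s_k=\sum_lp_{k,l}$. Since $p_k\le1+o(1)$ and $1-2/J\ge1/3$,
$$
s_k\le p_k^{1/3}+o(1)\le\frac{2+p_k}3+o(1),\qquad\text{so}\qquad s_k-p_k\le2(1-s_k)+o(1).
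$$
By (5), $\sum_k\pi_ks_k\ge\kappa^J-o(1)$. Hence $\sum_k\pi_k(s_k-p_k)\le2(1-\kappa^J)+o(1)$.

Let $\tilde\pi_l$ be the total proportion of the components $k$ with $l(k)=l$. Combining the last bound with (5), we obtain, for large $K$,
$$
\sum_l(1/K-\tilde\pi_l)_+\le3(1-\kappa^J)+o(1)\le10J\eta .
$$

In particular, at most $10J\eta K$ indices $l$ receive no component. There are $K$ components and $K$ indices, so at most $20J\eta K$ components share their index with another one. Every other component has $\pi_k=\tilde\pi_{l(k)}$. Thus $\sum_k(1/K-\pi_k)_+\le30J\eta$, and $\sum_k|\pi_k-1/K|\le60J\eta$. ∎

**Proof of Theorem 3.** Put $D_0=1/(2L\sqrt K)$. By (F3), we can choose $\theta^\star\in\Theta_K(\eta,A)$ such that
$$
\sum_k|\pi_k^\star-1/K|\le\varepsilon/2,\qquad \Big|\int\Phi\,(g^\star-g^\circ)\Big|\le D_0 .
$$
Write $D(\theta)=|\int\Phi(g_\theta-g^\star)|$. Since $60J\eta<\varepsilon/2$, Lemma 3 gives $D(\theta)\ge D_0$ whenever $\|\pi-\pi^\star\|_1\ge\varepsilon$.

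On the other hand, $D(\theta)^2\le CLM^{4J}\|g_\theta-g^\star\|_2^2$. With (F1), this proves the first claim, because $1+4J/(J-1)=\beta$.

For the test, split the sample into two halves. On each half, average $\Phi(X_i)-\int\Phi g^\star$, and let $W$ be the inner product of the two averages. Under $\theta$, its mean is $D(\theta)^2$. Since $g_\theta\le C$, Lemma 3 gives
$$
\operatorname{Var}_\theta W\le C\Big(\frac{LM^{4J}D(\theta)^2}n+\frac{LKM^{8J}}{n^2}\Big).
$$
Reject when $W>D_0^2/2$. By Chebyshev's inequality, both error probabilities tend to zero uniformly when $n\ge K^{3/2}M^{4J}L^3$. This bound is at most $K^{\beta+1/2}L^b$. ∎

**Proof of Corollary 1.** By (F1), uniformly in $\psi\in\Psi$,
$$
|\ln\mathcal N\psi(x)-\ln\psi(x)|\le C\int\mathcal K(v)\big(h|v|+\mathbf 1\{x-hv\notin[0,1]\}\big)\,dv .
$$
The right side has integral $O(h)$ over $[0,1]$. So the smoothed and ordinary average log-likelihoods differ by $O_{\mathbb P}(h)$, uniformly in $\theta$ and $K$. The estimator therefore satisfies
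$$
\frac1n\sum_i\ln\frac{g_{\hat\theta}(X_i)}{g^\star(X_i)}\ge-O_{\mathbb P}(h). \tag{6}
$$

Round the coefficients of $\sum_k\pi_kP_N\psi_k$ to multiples of $N^{-2}$. By Lemma 1, the set of all our mixtures, with $K$ arbitrary, then has supremum-norm entropy at most $Cu^{-1/2}\ln^b(1/u)$ at small scales $u$. By (F1), its Hellinger bracketing entropy $H(u)$ obeys the same bound.

Theorem 1 of Wong and Shen (1995) gives universal constants $c_1,\dots,c_4$ with the following property. Suppose that
$$
\int_{\delta^2/2^8}^{\sqrt2\delta}H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\delta^2 .
$$
Then, with probability at least $1-4e^{-c_2n\delta^2}$, every density of the class at Hellinger distance at least $\delta$ from $g^\star$ has average log-likelihood ratio below $-c_1\delta^2$.

The condition holds for $\delta=n^{-2/5}\ln^{b'}n$ with a suitable $b'=b'(J)>0$. Since $h=o(\delta^2)$, (6) shows that $g_{\hat\theta}$ is within Hellinger distance $\delta$ of $g^\star$ with probability tending to one. If $n\ge K^{5\beta/4}L^b$ with $b$ large enough, then $\delta^2$ is negligible compared with the separation in Theorem 3. Hence $\|\hat\pi-\pi^\star\|_1<\varepsilon$ with probability tending to one. ∎
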